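# Generative Optimal Transport: Universal Consistency and the Memorization Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Seguy et al. (2018) proposed to generate data by pushing a continuous source through the barycentric projection of a regularized optimal transport (OT) plan to $n$ training points. We determine when this generator learns the data distribution and when it returns the training set. We consider the quadratic cost, exact plans with regularization $\varepsilon_n\to0$, finite second moments, and a source with a continuous positive density on a convex set. For every absolutely continuous data distribution on $\mathbb R^d$, the generated law converges in total variation if and only if $n\varepsilon_n^{d/2}\to\infty$ for entropic regularization, and if and only if $n\varepsilon_n^{d/(d+2)}\to\infty$ for $L^2$ regularization. If the data have a density on a $k$-dimensional $C^2$ submanifold, the same conditions with $k$ in place of $d$ give convergence in total variation after projection onto it. If these quantities tend to zero, the generator memorizes. The core of the proof is that the Jacobian of the generator converges in probability to that of the Monge map exactly under these conditions. No regularity of the data density or of the Monge map is assumed.

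## 1 Introduction

**Generating with an optimal map** The two-step method of Seguy et al. (2018) first solves a regularized OT problem and then fits the barycentric projection of the resulting plan. When the source $\mu$ is Gaussian and the target is the empirical measure of a sample from $\nu$, the projection $T_n$ is a one-step generator. Its authors call this Generative Optimal Transport (GOT). They display $T_n\#\mu$ as a density estimate and use it to generate digits. They also prove, for discretized sources, that the image measure converges weakly to $\nu$ when the regularization vanishes sufficiently fast.

**Learning or copying** Weak convergence does not show that a generator has learned anything beyond its training set, because the empirical measure also converges weakly. Total variation separates the two cases. For kernel density estimators, Devroye (1983) proved that $L^1$ consistency is equivalent to $h\to0$ and $nh^d\to\infty$, whatever the density. GOT has no kernel and adds no noise. It averages training points, so its output is less spread out than the sample in convex order. Its density is governed by the Jacobian of $T_n$, that is, by second derivatives of a transport potential.

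**Earlier work** Statistical results on regularized OT mostly concern costs, plans, or maps in $L^2$ (Pooladian & Niles-Weed, 2021; González-Sanz et al., 2026; Kato & Wang, 2026), as do those on barycentric regression (Kim et al., 2026). Such bounds do not control Jacobians. The closest second-order results concern regular population marginals. González-Sanz & Nutz (2026) prove convergence of the Hessians of $L^2$-regularized potentials in the smooth setting of Caffarelli's theory. Cheng et al. (2026) obtain uniform Hessian bounds for Hölder densities and a bi-$C^{1,\alpha}$ Monge map. Cardoso-Perelló et al. (2026) find sharp asymptotics of the cost for rough densities, assuming a $C^2$ Brenier potential with two-sided Hessian bounds. Rates of distribution estimation on manifolds are known for other estimators, under smoothness assumptions (Tang & Yang, 2023; Stéphanovitch, 2025).

**Contributions** We work under Assumption 1 below, with exact plans and with both regularizers of Seguy et al. First, we prove an analog of Devroye's theorem for GOT, valid for every density on $\mathbb R^d$ (Theorem 1). Second, on any $k$-dimensional $C^2$ submanifold where the data have a density, we characterize convergence of the Jacobians and deduce consistency in total variation after projection (Theorem 2). The threshold involves $k$ and not $d$. The target in each transport problem is discrete, and the limiting Monge map may be discontinuous. Third, below the threshold the generator memorizes, and with $L^2$ regularization it outputs exact copies (Theorem 3). To our knowledge these are the first total variation guarantees for this generator.

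*Notations:* $f\#\mu$ is the image of $\mu$ by $f$, and $\mu|_S$ is its restriction to $S$. The total variation norm of a signed measure $m$ is $\|m\|=|m|(\mathbb R^d)$. We write $B(z,s)$ for balls and $B_s=B(0,s)$. The symbols $O_P$ and $o_P$ denote boundedness and convergence to zero in probability. A statement about them made on an event refers to the variable multiplied by the indicator of that event.

## 2 Background on Optimal Transport

**Assumption 1.** The probability measures $\mu,\nu$ on $\mathbb R^d$ have finite second moments. The source $\mu$ has a density $p$ that is continuous and positive on an open convex set $\Omega$ and zero outside it. The data $y_1,y_2,\dots$ are i.i.d. with law $\nu$, and $\nu_n=\frac1n\sum_{j\le n}\delta_{y_j}$. The parameters $\varepsilon_n>0$ are deterministic and tend to $0$.

Nondegenerate Gaussians and the uniform measure on a cube are admissible sources. The latent variable $X\sim\mu$ is always independent of the data.

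**The Monge map** The optimal plan between $\mu$ and $\nu$ for the quadratic cost is unique and is induced by $T=\nabla\varphi$, with $\varphi$ convex (Brenier, 1991). By Alexandrov's theorem (Villani, 2009, Theorem 14.25), for almost every $x\in\Omega$ there is a matrix $A(x)\succeq0$ such that
$$\partial\varphi(x+\xi)\subset T(x)+A(x)\xi+o(|\xi|).$$
We call $A$ the Jacobian of $T$. It is the density of the absolutely continuous part of the Hessian measure $D^2\varphi$.

**Regularized OT** Let $\pi_n$ minimize
$$\int\tfrac12|x-y|^2\,d\pi+\varepsilon_n\int\mathcal R\Big(\frac{d\pi}{d\mu\,d\nu_n}\Big)d\mu\,d\nu_n$$
over the couplings of $\mu$ and $\nu_n$. Here $\mathcal R(t)=t\log t-t$ (entropy) or $\mathcal R(t)=t^2/2$ ($L^2$). These conventions differ from those of Seguy et al. by constant factors in $\varepsilon_n$.

Set $F=\exp$ or $F(t)=t_+^2/2$ respectively, and $h=F'$. By duality (Genevay et al., 2016; Blondel et al., 2018), $\pi_n$ has density
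$$H_n(x,y)=h\Big(\frac{\langle x,y\rangle-u_n(x)-v_n(y)}{\varepsilon_n}\Big).$$
For every $x$, the value $u_n(x)$ is determined by $\int H_n(x,y)\,d\nu_n(y)=1$. The function $u_n$ is convex, because $h$ is convex and nondecreasing.

**Barycentric projection** The generator is
$$T_n(x)=\int y\,H_n(x,y)\,d\nu_n(y).$$
It is Lipschitz, and it is the gradient of the convex function
$$\varphi_n(x)=\min_t\Big\{t+\varepsilon_n\int F\Big(\frac{\langle x,y\rangle-v_n(y)-t}{\varepsilon_n}\Big)d\nu_n(y)\Big\},$$
where the minimum is attained at $t=u_n(x)$. Put $J_n=H_n/\varepsilon_n$ (entropy) or $J_n=\mathbf 1_{H_n>0}/\varepsilon_n$ ($L^2$). Let $\bar y_n(x)$ be the mean of $y$ under the normalized measure $J_n(x,\cdot)\nu_n$. Differentiation gives, for almost every $x$,
$$\nabla T_n(x)=\int (y-\bar y_n(x))(y-\bar y_n(x))^\top J_n(x,y)\,d\nu_n(y).\tag{1}$$

## 3 Universal Consistency

### 3.1 Densities on $\mathbb R^d$

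**Theorem 1.** *Let Assumption 1 hold and let $\nu$ be absolutely continuous. Then $\mathbb E\|T_n\#\mu-\nu\|\to0$ if and only if*
$$n\varepsilon_n^{d/2}\to\infty\quad\text{(entropy)},\qquad n\varepsilon_n^{d/(d+2)}\to\infty\quad(L^2).$$

The density of $\nu$ may be unbounded and discontinuous, and its support may be disconnected. Theorem 1 is the case $\mathcal M=\mathbb R^d$ of the next result. All proofs are in the Appendix.

### 3.2 Data on manifolds

**Definition 1.** A *stratum* of $\nu$ of dimension $k\in\{1,\dots,d\}$ is an embedded $k$-dimensional $C^2$ submanifold $\mathcal M\subset\mathbb R^d$ such that $\nu(\mathcal M)>0$ and $\nu|_{\mathcal M}$ has a density with respect to volume on $\mathcal M$. Its *bandwidth* is
$$r_n=\varepsilon_n^{1/2}\quad\text{(entropy)},\qquad r_n=\varepsilon_n^{1/(k+2)}\quad(L^2).$$

Nothing is required of $\nu$ outside $\mathcal M$. Write $S=T^{-1}(\mathcal M)$, which has full $\mu$-measure when $\nu(\mathcal M)=1$.

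For $k<d$, generated points need not lie on $\mathcal M$, so we project them before comparing in total variation. Let $P$ be any Borel map that is a $C^1$ retraction onto $\mathcal M$ on a neighborhood of $\mathcal M$, such as the nearest-point projection. For $k=d$, let $P=\mathrm{id}$. The generator itself uses neither $\mathcal M$ nor $P$.

**Theorem 2.** *Let Assumption 1 hold and let $\mathcal M$ be a stratum of dimension $k$. Consider the statements*

*(a) $nr_n^k\to\infty$;*

*(b) $\nabla T_n(X)-A(X)=o_P(1)$ on the event $\{X\in S\}$;*

*(c) $\mathbb E\big\|(P\circ T_n)\#(\mu|_S)-\nu|_{\mathcal M}\big\|\to0$.*

*Then (a) and (b) are equivalent, and they imply (c). If $k=d$, all three are equivalent.*

**Outline of the argument** Formula (1) identifies $\nabla T_n(x)$ with a rescaled covariance. A Cramér–Rao inequality bounds its inverse by a Fisher information, which is an average of the Laplacian of the target potential. Hessians of convex functions converge weakly. So, away from singular sets, both $\nabla T_n$ and its inverse are bounded on average by their expected limits. Strict convexity of matrix inversion then excludes oscillations.

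Chewi & Pooladian (2023) used the Cramér–Rao inequality to bound entropic Hessians between log-concave measures. Its $L^2$ analog belongs to the family studied by Lutwak et al. (2005). Passing from weak to strong convergence of Hessians by strict convexity is in the spirit of De Philippis & Figalli (2013). The difficulty here is to make the argument work for a random discrete target, a merely integrable density and a curved support.

## 4 Memorization and the Choice of Regularization

**Theorem 3.** *Let Assumption 1 hold, let $\mathcal M$ be a stratum of dimension $k$, and suppose $nr_n^k\to0$. Then, on $\{X\in S\}$,*
$$\min_{j\le n}|T_n(X)-y_j|=o_P(n^{-1/k}).$$
*The expectation in Theorem 2(c) tends to its maximal value $2\nu(\mathcal M)$. For $L^2$ regularization, moreover,*
$$\mathbb P\big(X\in S,\ T_n(X)\notin\{y_1,\dots,y_n\}\big)\to0.$$

The spacing of the data on $\mathcal M$ is of order $n^{-1/k}$. Thus every sufficiently fast schedule yields a generator that copies its training set. Substituting particular schedules in Theorems 2 and 3 gives the following comparison.

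**Corollary 1.** *Let Assumption 1 hold. With $L^2$ regularization and $\varepsilon_n=1/n$, statements (b) and (c) hold on every stratum, whatever its dimension. With entropic regularization and $\varepsilon_n=n^{-a}$, $a>0$, they hold on strata of dimension $k<2/a$, while strata of dimension $k>2/a$ are memorized.*

With $\varepsilon_n=1/n$, the $L^2$ plan selects the bandwidth $n^{-1/(k+2)}$ on each stratum without being told $k$. A single entropic generator can instead learn the low-dimensional parts of a distribution while copying the others.

Finally, entropic samples lie much closer to the manifold than their bandwidth $\sqrt{\varepsilon_n}$.

**Proposition 1.** *Let Assumption 1 hold and let $\nu(\mathcal M)=1$ for a stratum $\mathcal M$. For entropic regularization, $\operatorname{dist}(T_n(X),\mathcal M)=O_P(\varepsilon_n)$.*

## 5 Conclusion

Under Assumption 1, the quantity $nr_n^k$ separates learning from memorization for the barycentric generator. We have studied the exact projection, which is the target of the two neural approximations of Seguy et al., and we have not analyzed their optimization error. The results give no rates. For $k<d$ and $nr_n^k$ tending to a positive constant, we have shown that the Jacobians fail to converge, but whether (c) also fails remains open.

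## Appendix A: Proofs

We write $\varepsilon=\varepsilon_n$ and $r=r_n$. Given the data and $X$, draw $Y$ from $H_n(X,\cdot)\nu_n$. By the second marginal constraint, $Y$ is a data point whose index is uniform and independent of the data. In particular $Y\sim\nu$, and the other data points are i.i.d. and independent of $Y$.

We often use the following fact. If $\alpha_n\le\beta_n+o_P(1)$, with $\alpha_n$ uniformly bounded and $\beta_n\ge0$, then $\limsup\mathbb E\alpha_n\le\limsup\mathbb E\beta_n$.

### A.1 First-order convergence

**Lemma 1.** *Almost surely, $\int|y-T(x)|^2d\pi_n\to0$ and $T_n\to T$ in $L^2(\mu)$. After shifting $u_n$ and $v_n$ by opposite constants, $\varphi_n$ and $u_n$ converge almost surely to $\varphi$, locally uniformly on $\Omega$. Moreover $\operatorname{tr}\nabla T_n(X)=O_P(1)$.*

*Let $E\subset\Omega$ be compact and not charged by the singular part of $D^2\varphi$, and let $Q\succeq0$ be a continuous matrix field on $E$. Then, almost surely,*
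$$\limsup_n\int_E\operatorname{tr}(Q\nabla T_n)\,d\mu\le\int_E\operatorname{tr}(QA)\,d\mu.\tag{2}$$
*The same holds with the left integral replaced by its expectation.*

*Proof.* Almost surely $\nu_n\to\nu$ in the 2-Wasserstein distance. Fix $\gamma>0$ and a finite partition of $\mathbb R^d$ into cells of positive $\nu$-mass, with total within-cell variance below $\gamma^2$. Take an optimal coupling of $\mu$ and $\nu_n$, and resample its second coordinate from $\nu_n$ conditioned on its cell. For large $n$ the new coupling has uniformly bounded density with respect to $\mu\otimes\nu_n$, and its cost has increased by $O(\gamma)$.

Since $\mathcal R\ge-1$ and $\gamma$ is arbitrary, the transport cost of $\pi_n$ tends to the optimal cost between $\mu$ and $\nu$, and $\varepsilon\int\mathcal R(H_n)\,d\mu\,d\nu_n\to0$. By uniqueness, $\pi_n\to(\mathrm{id},T)\#\mu$ weakly, with convergence of second moments. Approximating $T$ in $L^2(\mu)$ by bounded continuous maps gives the first claim. Jensen's inequality gives the second.

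Hence the convex functions $\varphi_n$, suitably normalized, converge locally uniformly. The difference $\varphi_n-u_n$ equals $\varepsilon$ (entropy) or $\varepsilon\int\mathcal R(H_n)\,d\nu_n$ ($L^2$), so it tends to $0$ in $L^1(\mu)$. As $u_n$ is convex, it too converges locally uniformly.

The nonnegative matrix measures $\nabla T_n\,dx$ converge vaguely to $D^2\varphi$. Upper semicontinuity of mass on compact sets gives (2). Finally, convexity gives
$$\int_E\operatorname{tr}\nabla T_n\,d\mu\le C_E\|T_n\|_{L^1(\mu)}\le C_E\int|y|\,d\nu_n$$
for every compact $E\subset\Omega$. The right side is uniformly integrable, which proves the remaining claims. ∎

Both $Y$ and $T(X)$ have law $\nu$. Lemma 1 and Lusin's theorem therefore give
$$\chi(Y)-\chi(T(X))=o_P(1)\quad\text{for every Borel function }\chi.\tag{3}$$

### A.2 The Monge map in a chart

Write $y=(y',y'')\in\mathbb R^k\times\mathbb R^{d-k}$. After a rotation of both $x$ and $y$, the stratum is locally a graph $\Gamma(U)$, relatively open in $\mathcal M$. Here $U\subset\mathbb R^k$ is an open ball and $\Gamma(z)=(z,g(z))$ is $C^2$ near $\overline U$. For $k=d$ take $\Gamma=\mathrm{id}$.

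Let $\rho$ be the density of the image of $\nu|_{\Gamma(U)}$ under $y\mapsto y'$. Put $z(x)=T(x)'$, and $S_K=T^{-1}(\Gamma(K))$ for $K\subset U$.

Fix $c$ such that $|\Delta\Gamma|\le c$ and such that $V\circ\Gamma+cL|z|^2/(2k)$ is convex near $\overline U$ for every convex $L$-Lipschitz function $V$. This is possible because such a $V$ is a supremum of $L$-Lipschitz affine functions.

For large integers $L$, choose increasing compact convex sets $D_L\subset\Omega\cap\overline{B_L}$, with nonempty interior and union $\Omega$, such that
$$L\,\mu(D_L^c)\to0.$$
Define
$$\psi_L(y)=\max_{x\in D_L}\{\langle x,y\rangle-\varphi(x)\},\qquad f_L=\psi_L\circ\Gamma.$$
Each $f_L$ is semiconvex. Its pointwise second derivatives are understood in Alexandrov's sense. The next computation is familiar from transport between unequal dimensions (McCann & Pass, 2020).

**Lemma 2.** *For almost every $x\in S_U$, the upper-left $k\times k$ block of $A(x)$ is invertible. Call its inverse $G(x)$. The range of $A(x)$ is the tangent space of $\mathcal M$ at $T(x)$. For almost every $x\in S_U\cap D_L$,*
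$$G(x)=\nabla^2f_L(z(x))-\langle x,\nabla^2\Gamma(z(x))\rangle.\tag{4}$$

*Proof.* For $x\in S_U\cap D_L$, the function $f_L-\langle x,\Gamma\rangle$ is minimal at $z(x)$. Since $z(X)$ has a density on $\{X\in S_U\}$, for almost every such $x$ the function $f_L$ is twice differentiable at $z(x)$, and
$$\nabla f_L(z(x))=\nabla\Gamma(z(x))^\top x.$$
Differentiate this identity at a density point of the set where it holds. We get
$$\big(\nabla^2f_L-\langle x,\nabla^2\Gamma\rangle\big)\nabla z=\nabla\Gamma^\top,$$
where $\nabla z$ consists of the first $k$ rows of $A$. The first $k$ columns of this equation give invertibility and (4). Differentiating $T=\Gamma\circ z$ gives $A=\nabla\Gamma\,\nabla z$, which identifies the range. ∎

Call a compact set $K\subset U$ *admissible* if the following hold:

- $\rho|_K$ is continuous and positive;
- $K$ is not charged by the singular part of any $D^2f_L$;
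- for some $L_0$, we have $\Delta f_L\le L_0$ almost everywhere on $K$, for all $L\ge L_0$.

Admissible sets carry all but an arbitrarily small part of $\rho\,dz$. Indeed, the closed set $\{f_{L_1}=\sup_Lf_L\}$ contains $z(x)$ for $x\in S_U\cap D_{L_1}$, so it carries most of the mass when $L_1$ is large. On this set the Hessians of the $f_L$, $L\ge L_1$, agree almost everywhere. Lusin's theorem and inner regularity do the rest.

By (4), $\operatorname{tr}G(x)\le L_0+c|x|$ almost everywhere on $S_K$. So $\operatorname{tr}G$ is $\mu$-integrable on $S_K$.

### A.3 The plan at the scale of the bandwidth

In this subsection and the next, assume $nr^k\to\infty$.

**Truncating the source** Fix $L$ and write $D=D_L$. For every $y\in\mathbb R^d$, define $V_n(y)$ and $\hat H_n$ by
$$\hat H_n(x,y)=h\Big(\frac{\langle x,y\rangle-u_n(x)-V_n(y)}{\varepsilon}\Big),\qquad\int_D\hat H_n(x,y)\,d\mu(x)=1.\tag{5}$$
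The function $V_n$ is convex and $L$-Lipschitz. At data points $V_n\le v_n$, so $\hat H_n\ge H_n$ there. Put
$$e_n=\mathbf 1_D(X)\int(\hat H_n-H_n)(X,y)\,d\nu_n(y).$$
Then $e_n\ge0$, and $\mathbb Ee_n=\mu(D^c)$ by (5).

Almost surely $V_n\to\psi_L$ locally uniformly. To see this, replace $V_n(y)$ in (5) by a constant $t$. Since $u_n\to\varphi$ uniformly on $D$, the integral tends to $0$ if $t>\psi_L(y)$ and to $\infty$ if $t<\psi_L(y)$.

Consequently
$$m_n=\Delta(V_n\circ\Gamma)+cL\,dz$$
is a nonnegative measure on $U$, with mass bounded by a deterministic constant. Almost surely it converges vaguely to the measure $\operatorname{tr}D^2f_L+cL\,dz$.

**Rescaling** On the event $\mathcal E_U=\{Y\in\Gamma(U)\}$, set $Z=Y'$ and use the coordinate $\eta=(z-Z)/r$. Any fixed ball in $\eta$ corresponds to a subset of $U$, except on an event of vanishing probability that we ignore. Let $\nu_n'$ be the image of $\nu_n|_{\Gamma(U)}$ in $U$. Let $\lambda_n$ and $\tilde m_n$ be $r^{-k}$ times the images of $\nu_n'$ and $m_n$ under $z\mapsto\eta$. Define
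$$q(\eta)=r^kH_n(X,\Gamma(Z+r\eta)),\qquad\hat q(\eta)=r^k\hat H_n(X,\Gamma(Z+r\eta)).$$
The function $q$ is needed only at atoms of $\lambda_n$. It does not depend on $L$.

By the choice of $r$, we have $\hat q=h(-w)$, where
$$w(\eta)=r^{-2}\big[V_n(\Gamma(Z+r\eta))+u_n(X)-\langle X,\Gamma(Z+r\eta)\rangle\big],$$
with $k\log r$ subtracted in the entropic case. If $X\in D$, then $w+cL|\eta|^2$ is convex and, as measures,
$$\Delta w=\tilde m_n-\big(cL+\langle X,\Delta\Gamma(Z+r\eta)\rangle\big)d\eta.\tag{6}$$

Let $j(t)=t$ (entropy) or $j(t)=\mathbf 1_{t>0}$ ($L^2$). Then $\nabla\hat q=-j(\hat q)\nabla w$ almost everywhere. Let $N_n$ be the upper-left $k\times k$ block of $\nabla T_n(X)$, and let $\bar\eta=(\bar y_n(X)'-Z)/r$. Formula (1) gives
$$N_n\succeq\int(\eta-\bar\eta)(\eta-\bar\eta)^\top j(q)\,d\lambda_n.\tag{7}$$

**Lemma 3.** *The following hold on $\mathcal E_U$.*

*(i) If $\zeta_n$ are random functions supported in a fixed ball, with Lipschitz norms $O_P(1)$, then*
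$$\int\zeta_n\,d\lambda_n=\rho(Z)\int\zeta_n\,d\eta+o_P(1).$$

*(ii) The variables $q(0)$, $1/q(0)$ and $|Y-\bar y_n(X)|/r$ are $O_P(1)$.*

*(iii) On $\mathcal E_U\cap\{X\in D\}$, for every $R$, the mass $\tilde m_n(B_R)$ and the Lipschitz norm of $w$ on $B_R$ are $O_P(1)$.*

*Here Lipschitz norms include the supremum norm.*

*Proof.* For a fixed $\zeta$, condition on $Y$. The point $Y$ contributes $\zeta(0)/(nr^k)$ to $\int\zeta\,d\lambda_n$. At Lebesgue points of $\rho$, the other points contribute a sum with mean tending to $\rho(Z)\int\zeta$ and variance $O(1/(nr^k))$. The law of $Z$ does not depend on $n$, so (i) holds for fixed $\zeta$. The Arzelà–Ascoli theorem gives the general case.

Next we use a covering argument in the style of Stone (1977). A ball of radius $s$ is covered by $C_k$ sets of diameter less than $s$. Hence, for each $\tilde z$,
$$\int\frac{\mathbf 1_{|z-\tilde z|<s}}{\nu_n'(B(z,s))}\,d\nu_n'(z)\le C_k.$$
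Integrating against $m_n(d\tilde z)$ with $s=Rr$ shows that $\mathbf 1_{\mathcal E_U}\tilde m_n(B_R)/\lambda_n(B_R)$ has bounded expectation. Thus $\tilde m_n(B_R)=O_P(1)$.

A convex function minus a supporting affine function at $0$ has Lipschitz norm on $B_R$ at most $C_R$ times the mass of its Laplacian on $B_{4R}$. By (6), on $\{X\in D\}$ there is therefore a vector $\xi$ with
$$w(\eta)=w(0)+\xi\cdot\eta+O_P(1)\tag{8}$$
in Lipschitz norm on every ball.

Now $\int\hat q\,d\lambda_n\le1+e_n=O_P(1)$. By (i), the set $\{|\eta|\le1,\ \xi\cdot\eta\le-|\xi|/2\}$ has $\lambda_n$-mass bounded below in probability. Integrating $\hat q=h(-w)$ over this set gives
$$|\xi|/2-w(0)\le O_P(1).\tag{9}$$
So $q(0)\le\hat q(0)=O_P(1)$ on $\{X\in D\}$. Since $L$ is arbitrary, $q(0)=O_P(1)$ on $\mathcal E_U$.

For $\Lambda\ge1$, we have $H_n\le\Lambda r^2J_n$ wherever $r^kH_n\le\Lambda$. By (1),
$$\mathbb P\big(|Y-\bar y_n(X)|>Rr,\ r^kH_n(X,Y)\le\Lambda\ \big|\ X,\text{data}\big)\le\Lambda R^{-2}\operatorname{tr}\nabla T_n(X).$$
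Lemma 1 then gives $|Y-\bar y_n(X)|/r=O_P(1)$.

Given $X$ and the data, consider the possible values of $Y$ in $\Gamma(U)$ for which $|Y-\bar y_n(X)|\le Rr$ and $\lambda_n(B_{3R})\le\Lambda$. They all lie within $2Rr$ of any one of them, so their total $\nu_n$-mass is at most $\Lambda r^k$. The probability that $Y$ is such a point and $q(0)\le s$ is therefore at most $s\Lambda$. This proves $1/q(0)=O_P(1)$ and completes (ii).

Finally, $\hat q(0)\ge q(0)$ implies $w(0)\le O_P(1)$. With (8) and (9), this proves (iii). ∎

For $\Lambda\in[1,\infty]$, define the missing mass
$$\omega_n(R,\Lambda)=1-\int_{B_R}\min(q,\Lambda)\,d\lambda_n\in[0,1].$$
Let $\tilde Y$ be a copy of $Y$, conditionally independent given $X$ and the data. Then $\omega_n(R,\Lambda)$ is at most the conditional probability that $\tilde Y\notin\Gamma(U)$, or $|\tilde Y-Y|\ge Rr$, or $r^kH_n(X,\tilde Y)>\Lambda$. Applying (3) and Lemma 3(ii) to both $Y$ and $\tilde Y$ gives
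$$\lim_{R,\Lambda\to\infty}\limsup_n\mathbb E[\mathbf 1_{\mathcal E_U}\omega_n(R,\Lambda)]=0.\tag{10}$$

### A.4 Bounding the inverse Jacobian

Define the local Fisher information
$$\mathcal I_n(R)=\rho(Z)\int_{B_R}j(\hat q)|\nabla w|^2\,d\eta.$$
Fix a smooth function $\kappa_1$ with $\mathbf 1_{B_1}\le\kappa_1\le\mathbf 1_{B_2}$, and put $\kappa_R(\eta)=\kappa_1(\eta/R)$.

**Lemma 4.** *Let $K$ be admissible, let $L\ge L_0$, and set $\mathcal E=\{X\in D,\ Y\in\Gamma(K)\}$. For all finite $R$ and $\Lambda_0$,*
$$\limsup_n\mathbb E\big[\mathbf 1_{\mathcal E}\min(\mathcal I_n(R),\Lambda_0)\big]\le\int_{S_K}\operatorname{tr}G\,d\mu+(L_0+cL)\mu(D^c).$$

*Proof.* Take $\Lambda\ge1$ and $R'\ge R$. Put $\kappa=\kappa_{R'}$ and $\beta(t)=\min(t,\Lambda)$. Let $\tilde\beta(t)=\int_0^t\beta/j$, so that $\tilde\beta(t)\le\Lambda t$ and $\nabla\tilde\beta(\hat q)=-\beta(\hat q)\nabla w$. Two integrations by parts give
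$$\int\kappa\,\mathbf 1_{\hat q<\Lambda}\,j(\hat q)|\nabla w|^2\,d\eta=\int\kappa\beta(\hat q)\,d\Delta w+\int\tilde\beta(\hat q)\Delta\kappa\,d\eta.\tag{11}$$

Let $a=cL+\langle X,\Delta\Gamma(Z)\rangle$, which lies in $[0,2cL]$ on $\mathcal E$. By Lemma 3 and $\hat q\ge q$, on $\mathcal E$,
$$\rho(Z)\int\kappa\beta(\hat q)\,d\eta\ge1-\omega_n(R',\Lambda)-o_P(1),$$
$$\rho(Z)\int\tilde\beta(\hat q)\Delta\kappa\,d\eta\le C\Lambda R'^{-2}(1+e_n)+o_P(1).$$
Insert (6) in (11) and use the continuity of $\Delta\Gamma$. On $\mathcal E$ we obtain
$$\begin{aligned}\min(\mathcal I_n(R),\Lambda_0)+a\le{}&\rho(Z)\int\kappa\hat q\,d\tilde m_n+2cL\,\omega_n(R',\Lambda)+C\Lambda R'^{-2}(1+e_n)\\&+\Lambda_0\mathbf 1\{\sup\nolimits_{B_R}\hat q\ge\Lambda\}+o_P(1).\end{aligned}\tag{12}$$

To estimate the first term on the right, we transfer $m_n$ to the data points. Let $\bar\rho\ge0$ be a bounded continuous extension of $\rho|_K$. Partition $\mathbb R^k$ into cubes of side $\delta_nr$. Call a cube $Q$ *active* if it lies in $U$, meets $K$, and has $\nu_n'(Q)>0$.

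If $\delta_n$ is constant, then on $\mathcal E$, with probability tending to one, all cubes meeting $B(Z,2R'r)$ are active. This follows from Lemma 3(i) and the Lebesgue density theorem for $K$. Choose $\delta_n\to0$ slowly enough that this remains true. Define
$$g_n(y)=\frac1{\nu_n'(Q)}\int_Q\bar\rho\,dm_n\quad\text{if }y\in\Gamma(Q)\text{ with }Q\text{ active},$$
and $g_n(y)=0$ otherwise. The function $g_n$ depends on the data only. By Lemma 3(iii), the oscillation of $\hat q$ on each of the relevant cubes is uniformly $o_P(1)$. Together with the continuity of $\bar\rho$ and the bound on $\tilde m_n$, this gives, on $\mathcal E$,
$$\rho(Z)\int\kappa\hat q\,d\tilde m_n\le\int\hat H_n(X,y)g_n(y)\,d\nu_n(y)+o_P(1).$$

By (5), the expectation of the last integral over $\{X\in D\}$ is $\mathbb E\int g_n\,d\nu_n$. Moreover, $\int g_n\,d\nu_n$ is at most the integral of $\bar\rho\,dm_n$ over a shrinking neighborhood of $K$. Vague convergence of $m_n$, its mass bound, and admissibility of $K$ imply
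$$\limsup_n\mathbb E\int g_n\,d\nu_n\le\int_K(\Delta f_L+cL)\rho\,dz=\int_{S_K}\big(\Delta f_L(z(x))+cL\big)\,d\mu(x).$$
By (3),
$$\mathbb E[\mathbf 1_{\mathcal E}a]\to\int_{S_K\cap D}\big(cL+\langle x,\Delta\Gamma(z(x))\rangle\big)\,d\mu(x).$$
By (4), the first limit minus the second is at most $\int_{S_K}\operatorname{tr}G\,d\mu+(L_0+cL)\mu(D^c)$.

Take expectations in (12). Let $n\to\infty$, then $R'\to\infty$, then $\Lambda\to\infty$. The other terms vanish by (10) and Lemma 3(iii). ∎

**Lemma 5.** *For every admissible $K$ and every $\delta>0$,*
$$\limsup_n\mathbb E\big[\mathbf 1_{S_K}(X)\operatorname{tr}(N_n+\delta I)^{-1}\big]\le\int_{S_K}\operatorname{tr}G\,d\mu.$$

*Proof.* Put $G_n=(N_n+\delta I)^{-1}$, so that $\operatorname{tr}G_n\le k/\delta$. Fix $R$, $s\in(0,1)$ and $L\ge L_0$. Work on $\mathcal E\cap\{|\bar\eta|\le R\}$, and set
$$\tau(\eta)=\kappa_R(\eta)\,G_n(\eta-\bar\eta).$$
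Then $|\tau|\le3R/\delta$, and $|\operatorname{div}\tau|\le C_\delta$ independently of $R$. On $B_R$ we have $\operatorname{div}\tau=\operatorname{tr}G_n$.

Let $j_s(t)=t$ (entropy) or $j_s(t)=\min(t/s,1)$ ($L^2$). This function is $1/s$-Lipschitz and satisfies $\mathbf 1_{t>s}\,j\le j_s\le j$. Integration by parts and Young's inequality give
$$\begin{aligned}2\rho(Z)\int(\hat q-s)_+\operatorname{div}\tau\,d\eta&=2\rho(Z)\int\mathbf 1_{\hat q>s}\,j(\hat q)\,\nabla w\cdot\tau\,d\eta\\&\le\mathcal I_n(2R)+\rho(Z)\int j_s(\hat q)|\tau|^2\,d\eta.\end{aligned}$$

We make three replacements in the first and last integrals.

1. Replace $\rho(Z)\,d\eta$ by $\lambda_n$. By Lemma 3, the error is $o_P(1)$.
2. Replace $\hat q$ by $q$. Since $\int(\hat q-q)\,d\lambda_n\le e_n$, the error is at most $C_{\delta,R,s}e_n$.
3. Replace $(q-s)_+$ by $q$. The error is at most $C_\delta s\lambda_n(B_{2R})$.

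Since $q\lambda_n$ has mass at most one,
$$\int q\operatorname{div}\tau\,d\lambda_n\ge\operatorname{tr}G_n-C_\delta\,\omega_n(R,\infty).$$
By (7),
$$\int j_s(q)|\tau|^2\,d\lambda_n\le\operatorname{tr}(G_nN_nG_n)\le\operatorname{tr}G_n.$$
Combine these estimates with $\operatorname{tr}G_n\le k/\delta$. On all of $\mathcal E$,
$$\begin{aligned}\operatorname{tr}G_n\le{}&\min(\mathcal I_n(2R),k/\delta)+C_{\delta,R,s}e_n+o_P(1)\\&+C_\delta\big[\omega_n(R,\infty)+\min(1,s\lambda_n(B_{2R}))+\mathbf 1_{|\bar\eta|>R}\big].\end{aligned}$$

By (3), replacing $\mathcal E$ by $\{X\in S_K\}$ costs at most $k\mu(D^c)/\delta+o(1)$ in expectation. Apply Lemma 4 and let $n\to\infty$. Next let $L\to\infty$, using $L\mu(D_L^c)\to0$ and the fact that the bracket does not depend on $L$. Finally let $s\to0$ and then $R\to\infty$. The bracket vanishes by Lemma 3 and (10). ∎

### A.5 Proof of Theorem 2

**(a) implies (b).** For positive definite $k\times k$ matrices $N$ and $G$, put
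$$\Phi(N,G)=\operatorname{tr}(GNG)+\operatorname{tr}N^{-1}-2\operatorname{tr}G=\big\|N^{1/2}G-N^{-1/2}\big\|_{\mathrm{HS}}^2.$$
When $G$ ranges over a compact set of positive definite matrices, $\Phi(N,G)\to0$ forces $N-G^{-1}\to0$.

Let $K$ be admissible. Let $E\subset S_K\cap\Omega$ be a compact set on which $G$ is continuous and which is not charged by the singular part of $D^2\varphi$. Such sets exhaust $S_K$ in measure. By (2),
$$\limsup_n\mathbb E[\mathbf 1_E(X)\operatorname{tr}(GN_nG)]\le\int_E\operatorname{tr}G\,d\mu.$$
Adding Lemma 5 yields
$$\limsup_n\mathbb E\big[\mathbf 1_E(X)\,\Phi(N_n+\delta I,G(X))\big]\le\int_{S_K\setminus E}\operatorname{tr}G\,d\mu+\delta\int_E\operatorname{tr}G^2\,d\mu.$$

Fix one such set $E_0$. The right side can be made arbitrarily small by choosing $E\supset E_0$ large and then $\delta$ small. Since $\Phi\ge0$, we get $N_n-G(X)^{-1}=o_P(1)$ on $\{X\in E_0\}$. By exhaustion, this holds on $\{X\in S_U\}$.

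Near a given point of $\mathcal M$, every small rotation of the coordinates also gives a chart. Thus $e^\top(\nabla T_n(X)-A(X))e=o_P(1)$ locally, for each $e$ in an open subset of the unit sphere. Finitely many such $e$ determine a symmetric matrix. A countable cover of $\mathcal M$ proves (b).

**(b) implies (c).** We prove more: for every Borel set $S'\subset S$,
$$\mathbb E\big\|(P\circ T_n)\#(\mu|_{S'})-T\#(\mu|_{S'})\big\|\to0.\tag{13}$$
For maps converging in Sobolev norms, related statements are due to Alexandrova et al. (1999). By passing to subsequences, we may fix data for which Lemma 1 holds and $\nabla T_n\to A$ in measure on $S$.

Almost every $x_0\in S'$ is a density point of $S'$ and an Alexandrov point of $\varphi$, satisfies Lemma 2 in some chart, and has
$$|D^2\varphi-A_0\,dx|(\mathsf B_t)=o(t^d).$$
Here $A_0=A(x_0)$ and $\mathsf B_t=B(x_0,t)$. Fix such a point, and let $T_0(x)=T(x_0)+A_0(x-x_0)$. In the rest of this step, $o(\cdot)$ refers to $n\to\infty$ followed by $t\to0$.

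Local uniform convergence of the convex potentials gives $\sup_{\mathsf B_t}|T_n-T_0|=o(t)$. We also have
$$\int_{\mathsf B_t}|\nabla T_n-A_0|\,dx=o(t^d).\tag{14}$$
Indeed, the trace norm of a symmetric matrix $N$ is $\operatorname{tr}N+2\operatorname{tr}N_-$. The integral of $\operatorname{tr}(\nabla T_n-A_0)$ is at most $o(t^d)$ by vague convergence. The term $\operatorname{tr}(\nabla T_n-A_0)_-$ is bounded by $\operatorname{tr}A_0$ and converges in measure on $S'$, so its integral is $o(t^d)$ too.

We use Lipschitz truncation (Evans & Gariepy, 1992, §6.6). A BV map with total variation at most $\gamma^2t^d$ on $\mathsf B_{2t}$ is $C\gamma$-Lipschitz on $\mathsf B_t$ outside a set of measure $C\gamma t^d$. By (14), $T_n-T_0$ is therefore $o(1)$-Lipschitz on $\mathsf B_t$ outside a set of measure $o(t^d)$.

The range of $A_0$ is tangent to $\mathcal M$, so $\nabla P(T(x_0))A_0=A_0$. Hence $P\circ T_n-T_0$ has the same Lipschitz property and is uniformly $o(t)$. Outside the exceptional set, the map
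$$x\mapsto\big((P\circ T_n(x))',\,x''\big)$$
thus agrees with an $o(1)$-Lipschitz, uniformly $o(t)$ perturbation of the affine map $x\mapsto(T_0(x)',x'')$. This affine map is invertible by Lemma 2.

The perturbed map is injective, its Jacobian determinant is $1+o(1)$ times the affine one, and it sends $\mathsf B_t$ into an $o(t)$-neighborhood of the affine image. By the area formula, the two images of Lebesgue measure on $\mathsf B_t$ differ by $o(t^d)$ in total variation.

Keep the first $k$ coordinates and apply $\Gamma$. The image of Lebesgue measure on $\mathsf B_t$ by $P\circ T_n$ is then within $o(t^d)$ of its image by $\Gamma\circ T_0'$. The same argument applies to the BV map $T$ in place of $T_n$, and $P\circ T=T$ on $S'$. Since $p$ is continuous and positive,
$$\limsup_n\big\|(P\circ T_n)\#(\mu|_{S'\cap\mathsf B_t})-T\#(\mu|_{S'\cap\mathsf B_t})\big\|=o\big(\mu(S'\cap\mathsf B_t)\big).$$

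Given $\gamma>0$, Vitali's theorem provides finitely many disjoint balls that cover $S'$ up to $\mu$-measure $\gamma$, and on each of which the left side is at most $\gamma\,\mu(S'\cap\mathsf B_t)$. Summing bounds the limit superior of the norm in (13) by $3\gamma$. Bounded convergence proves (13).

**(b) implies (a).** Put $\sigma_n^2=\varepsilon$ (entropy) or $\sigma_n^2=n\varepsilon=(nr^k)r^2$ ($L^2$). Since $H_n\le n$, we have $H_n\le\sigma_n^2J_n$ in both cases. By (1),
$$\mathbb E\big[|Y-T_n(X)|^2\,\big|\,X,\text{data}\big]\le\sigma_n^2\operatorname{tr}\nabla T_n(X).\tag{15}$$
Let $\mathcal D_n$ be the set of data points lying in $\mathcal M$. By (3), on $\{X\in S\}$ the conditional probability that $Y\in\mathcal M$ is at least $1/2$, except on an event of vanishing probability. Outside that event,
$$\operatorname{dist}(T_n(X),\mathcal D_n)^2\le2\sigma_n^2\operatorname{tr}\nabla T_n(X).\tag{16}$$
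By Lebesgue differentiation in charts, and Besicovitch's theorem for the mass outside $\mathcal M$,
$$\limsup_{s\to0}s^{-k}\nu\big(\overline B(y,s)\big)<\infty\quad\text{for }\nu\text{-almost every }y\in\mathcal M.\tag{17}$$

Suppose that (b) holds but $nr^k$ is bounded along a subsequence. Along it, $\sigma_n=O(r)$. Choose $S'\subset S$ of positive measure such that $\operatorname{tr}A$ is bounded on $S'$ and $T(S')$ lies in a compact subset of $\mathcal M$. Near that compact set $P$ is Lipschitz, and $P$ fixes $\mathcal D_n$.

By (b), (16) and Lemma 1, there is a constant $R$ such that the expected mass given by $(P\circ T_n)\#(\mu|_{S'})$ to
$$\mathcal V_n=\{y:\operatorname{dist}(y,\mathcal D_n)>Rr\}$$
tends to zero. On the other hand, with $\nu^\circ=T\#(\mu|_{S'})\le\nu|_{\mathcal M}$,
$$\mathbb E\,\nu^\circ(\mathcal V_n)\ge\int\big(1-\nu(\overline B(y,Rr))\big)^n\,d\nu^\circ(y).$$
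By (17) and Fatou's lemma, the right side has a positive limit inferior. This contradicts (13).

**(c) implies (b) when $k=d$.** Pass to subsequences and fix data for which Lemma 1 holds and the norm in (c) tends to zero. Let $\rho$ now be the density of $\nu|_{\mathcal M}$ on $\mathbb R^d$.

As the gradient of a convex function, $T_n$ is injective on $E_n=\{\det\nabla T_n>0\}$. Being Lipschitz, it maps the complement of $E_n$ to a null set. The area formula gives
$$\mu(S\setminus E_n)+\int_{S\cap E_n}\Big|1-\frac{\rho(T_n)\det\nabla T_n}{p}\Big|\,d\mu\le\|T_n\#(\mu|_S)-\nu|_{\mathcal M}\|\to0.$$
Lusin's theorem, convergence in total variation, and $T_n\to T$ imply $\rho(T_n)\to\rho(T)$ in measure on $S$. The Monge–Ampère equation $p=\rho(T)\det A$ holds almost everywhere on $S$, by McCann (1997, Theorem 4.4) applied to $\mu|_S$ and $\nu|_{\mathcal M}$. Hence
$$\det\big(A^{-1/2}\nabla T_nA^{-1/2}\big)\to1$$
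in measure on $S$.

By the arithmetic–geometric mean inequality, the trace of this matrix is at least $d-o(1)$ in measure. Take a compact $E\subset S\cap\Omega$ on which $A^{-1}$ is continuous and to which (2) applies. The $\mu$-average of the trace over $E$ is at most $d+o(1)$, so the trace tends to $d$ in measure on $E$. Positive semidefinite matrices with trace tending to $d$ and determinant tending to $1$ converge to $I$. Exhausting $S$ proves (b). ∎

### A.6 Proof of Theorem 3

If $nr^k\to0$, then $\sigma_n=o(n^{-1/k})$ for both regularizers. The first claim follows from (16) and Lemma 1.

Since $P$ is locally Lipschitz near $\mathcal M$ and fixes $\mathcal D_n$, also $\operatorname{dist}(P\circ T_n(X),\mathcal D_n)=o_P(n^{-1/k})$ on $\{X\in S\}$. For $\gamma>0$, the $\gamma n^{-1/k}$-neighborhood of $\mathcal D_n$ therefore carries asymptotically all of $(P\circ T_n)\#(\mu|_S)$. Its expected $\nu|_{\mathcal M}$-mass is at most
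$$\int_{\mathcal M}\min\big(1,\,n\,\nu(\overline B(y,\gamma n^{-1/k}))\big)\,d\nu(y).\tag{18}$$
By (17), this tends to zero as $n\to\infty$ and then $\gamma\to0$. The claim on total variation follows.

For $L^2$ regularization, let $d_n$ be the distance from $Y$ to the nearest other data point. The probability that $Y\in\mathcal M$ and $d_n\le\gamma n^{-1/k}$ is bounded by (18). So $n^{-1/k}/d_n=O_P(1)$ on $\{Y\in\mathcal M\}$.

If $T_n(X)\ne Y$, then $H_n(X,\cdot)$ is positive at $Y$ and at another data point. Formula (1) then gives
$$\operatorname{tr}\nabla T_n(X)\ge\frac{d_n^2}{2n\varepsilon}.$$
On $\{Y\in\mathcal M\}$ the right side tends to infinity in probability, while the left side is $O_P(1)$. With (3), this proves the last claim. ∎

### A.7 Proof of Proposition 1

Work on the event that $T(X)$ lies in a compact subset of a chart $\Gamma(U)$. By Lemma 1, the point $t=T_n(X)$ lies in a fixed small neighborhood of that set with probability tending to one. The affine function
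$$y\mapsto y''-g(t')-\nabla g(t')(y'-t')$$
is then bounded by $C|y-t|^2$ on $\mathcal M$. On $\Gamma(U)$ this is Taylor's formula. The rest of $\mathcal M$ stays at a positive distance from $t$, and the function grows at most linearly.

Its conditional mean at $y=Y$ is $t''-g(t')$. By (15),
$$\operatorname{dist}(t,\mathcal M)\le|t''-g(t')|\le C\varepsilon\operatorname{tr}\nabla T_n(X)=O_P(\varepsilon).$$
Finitely many such events carry probability arbitrarily close to one. ∎
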